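\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lt}{\widetilde{\mathbf{L}}_n}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Rad}{\mathfrak{R}}

\title{Convergence of Deep Manifold Filter-Combine Networks\\ at the Parametric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
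\maketitle

\begin{abstract}
To determine how deep a manifold neural network can be while remaining computable from a point cloud, we revisit Manifold Filter-Combine Networks (MFCNs). Their known error bound, for depth $\ell$ and $n$ samples from a $d$-dimensional manifold, is of order $\ell(\log n/n)^{1/(d+4)}$. We implement MFCNs with a linear combination of sparse graph Laplacians and prove that, for filters which damp high frequencies, the leading discretization error grows at most like $\sqrt{\ell}$. For smooth densities and polynomial depth, the total error is of order $\ell/\sqrt{n}$ in every dimension. A matching lower bound shows that this class of networks can be implemented consistently if and only if $\ell=o(\sqrt{n})$.
\end{abstract}

\section{Introduction}

Geometric deep learning \citep{bronstein} builds neural networks for data supported on graphs and manifolds. A \emph{manifold neural network} (MNN) alternates pointwise nonlinearities with functions of a manifold Laplacian (see, e.g., \citealp{wang}). In applications, one sees only $n$ samples from the $d$-dimensional manifold and runs the network on a graph. Every layer then commits an error and passes it on to the next.

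For Gaussian graphs, \citet{chew} bounded the total error by $n^{-2/(d+6)}$, up to logarithms and a factor exponential in the depth $\ell$. \citet{johnson24,johnson25} introduced \emph{Manifold Filter-Combine Networks} (MFCNs) and proved the bound $\ell(\log n/n)^{1/(d+4)}$ for $\epsilon$-graphs, normalized weights, and bandlimited signals. This guarantees convergence up to depth roughly $n^{1/(d+4)}$.

Sharper results are now available for the underlying linear problems. Up to logarithms, \citet{gtlv} obtain the rate $n^{-2/(d+4)}$ for graph eigenpairs, and \citet{chengwu} obtain $n^{-2/(d+6)}$, in the maximum norm, for the heat semigroup applied to bounded signals. On a known manifold of dimension $d\geq3$ with a $C^s$ density, \citet{chaubet} show that the minimax rate for estimating eigenspaces is $n^{-(s+1)/(2s+d)}$. Thus, even with the best possible Laplacian, an argument which pays one eigenvector error per layer stops at depth $n^{(s+1)/(2s+d)}$.

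In this work, we go past that depth. For $s\geq\max(2,d/2)$ and $d\geq3$, we give an implementation on an unknown manifold whose error is of order
\[
\sqrt{\ell}\;n^{-\frac{s+1}{2s+d}}+\frac{\ell}{\sqrt n}.
\]
The signals need not be bandlimited, and the network may be trained on the same point cloud. We also prove that no method can improve the term $\ell/\sqrt n$, so the threshold depth is exactly $\sqrt n$.

The square root has two sources. First, the error made in filtering a low-frequency signal is nearly orthogonal to the low graph frequencies, so errors from different layers add in squares. Second, the error made in filtering a high-frequency signal is controlled by the energy which the filter removes, and the network has only a bounded amount of energy to lose.

\section{Background}

\subsection{Graph Laplacians on Point Clouds}

Let $\M\subseteq\R^D$ be a smooth, compact, connected, $d$-dimensional submanifold without boundary. For an integer $s\geq2$, let $\mathcal{P}_s(\Gamma)$ be the set of probability densities on $\M$ with $\rho\geq1/\Gamma$ and $\|\rho\|_{C^s}\leq\Gamma$. We observe i.i.d.\ points $x_1,\ldots,x_n$ with law $d\mu=\rho\,dx$, where $\rho\in\mathcal{P}_s(\Gamma)$.\footnote{\citet{johnson24} assume that $\rho$ is smooth and positive, in which case any $s$ may be used.} A function $f$ is represented by the vector $P_nf=(f(x_i)/\sqrt n)_{i=1}^n$.

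Join two points when their Euclidean distance is less than $h$, and let $\mathbf{A}_{n,h}$ and $\mathbf{D}_{n,h}$ be the resulting adjacency and degree matrices. With $v_d$ the volume of the unit ball of $\R^d$, put
\[
\mathbf{L}_{n,h}=\frac{d+2}{v_dnh^{d+2}}(\mathbf{D}_{n,h}-\mathbf{A}_{n,h}).
\]
For suitable $h$, the low eigenpairs of this matrix converge to those of $\cL f=-\frac{1}{2\rho}\operatorname{div}(\rho^2\nabla f)$ \citep{gtghs,calder}, and its simple eigenvalues fluctuate about their means on the scale $n^{-1/2}$ \citep{li}.

\subsection{Spectral Convolution on Manifolds}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and add a subscript $2$ for those of $\R^n$. Let $\cL\phi_i=\lambda_i\phi_i$, $0=\lambda_1<\lambda_2\leq\cdots$, be an orthonormal eigenbasis, and let $\widehat f(i)=\langle f,\phi_i\rangle$. A filter $w:[0,\infty)\to\R$ acts by $w(\cL)f=\sum_iw(\lambda_i)\widehat f(i)\phi_i$, and it is applied to symmetric matrices in the same way. The \emph{bandlimited} signals are the elements of the spaces $PW_\Lambda=\operatorname{span}\{\phi_i:1+\lambda_i\leq\Lambda\}$, $\Lambda\geq1$.

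\section{Methods}

\subsection{Manifold Filter-Combine Networks}

An MFCN starts from inputs $f^{(0)}_k=f_k$, $1\leq k\leq C_0$. Composing the five steps of \citet{johnson24}, we may write its layers as
\begin{equation}\label{eq:layer}
f^{(l+1)}_{(j,k)}=\sigma\Big(\sum_{j'}\alpha^{(l,k)}_{j,j'}\sum_{k'}\theta^{(l,j')}_{k',k}\,w^{(l)}_{j',k'}(\cL)f^{(l)}_{k'}\Big),
\end{equation}
where the pairs $(j,k)$ index the new channels and $\sigma$ is $1$-Lipschitz. Let
\[
A_l=\Big(\max_{j,k}\sum_{j'}|\alpha^{(l,k)}_{j,j'}|\Big)\Big(\max_{j',k}\sum_{k'}|\theta^{(l,j')}_{k',k}|\Big).
\]
We call the network \emph{normalized} if every $A_l\leq1$. This is the condition under which \citet{johnson24} obtain linear dependence on depth.

For $B\geq1$, let $\mathcal{W}_B$ be the set of Lipschitz filters with $|w|\leq1$ for which there is a number $w_\infty$ such that
\[
|w_\infty|\leq1-1/B,\qquad |w(\lambda)-w_\infty|+|w'(\lambda)|\leq B(1+\lambda)^{-a}\quad\text{for a.e. }\lambda.
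\]
The exponent $a=a(d,s)$ is fixed in Appendix~\ref{app:filter}.\footnote{For such filters, $w(\cL)f$ is defined at every point as $w_\infty f+\sum_i(w(\lambda_i)-w_\infty)\widehat f(i)\phi_i$. Our choice of $a$ makes this series converge uniformly.} The following filters, drawn from the examples of \citet{johnson24}, lie in $\mathcal{W}_B$ for large $B$, whatever the value of $a$.

\begin{example}[MCNs]
The heat filter $e^{-\lambda}$, as well as any compactly supported Lipschitz filter bounded by one.
\end{example}
\begin{example}[Manifold ChebNets]
The filters $p(e^{-\lambda})$, where $p$ is a polynomial with $|p|\leq1$ on $[0,1]$ and $|p(0)|<1$.
\end{example}
\begin{example}[The Manifold Scattering Transform]
The wavelets $e^{-2^{j-1}\lambda}-e^{-2^j\lambda}$, $1\leq j\leq J$.
\end{example}

\subsection{Implementation of Deep MFCNs on Point Clouds}

We apply classical Richardson extrapolation to the graph radius. Set
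\[
\epsilon=n^{-\frac{1}{2s+d}},\qquad \Lt=\sum_{j=0}^{s-1}c_j\mathbf{L}_{n,2^j\epsilon},\qquad c_j=\prod_{\substack{0\leq i\leq s-1\\ i\neq j}}\frac{1}{1-4^{j-i}}.
\]
For instance, $\Lt=\frac43\mathbf{L}_{n,\epsilon}-\frac13\mathbf{L}_{n,2\epsilon}$ when $s=2$. The construction uses only the data, $d$, and $s$. Although some $c_j$ are negative, $\Lt$ is positive semidefinite with high probability (Lemma~\ref{lem:pos}). The discrete features $\bx^{(l)}_k$ are computed from $\bx_k^{(0)}=P_nf_k$ by \eqref{eq:layer}, with $\cL$ replaced by $\Lt$ and $\sigma$ by $\sigma(\sqrt n\,\cdot)/\sqrt n$.\footnote{The rescaling matches the normalization of $P_n$ and has no effect for ReLU or the absolute value. So that the network is always defined, we put $w(\lambda)=w(0)$ for $\lambda<0$.}

Throughout, $1\leq t\leq9\log n$ is a confidence parameter, and
\[
\delta_n=n^{-\frac{s+1}{2s+d}}+\sqrt{\frac{\log n}{n}},\qquad \eta_n=n^{-\frac{2s}{2s+d}}+\sqrt{\frac tn}.
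\]
Constants $C,c>0$ depend only on $\M,s,\Gamma$ and on any further parameters that we name, and $n$ is assumed large in terms of the same quantities.

We begin with a single filter. Let $\Pi_\Lambda$ be the spectral projection of $I+\Lt$ onto $(-\infty,\Lambda]$, and define the filtering and quadrature errors
\[
\Err(w,f)=w(\Lt)P_nf-P_nw(\cL)f,\qquad q_n(f)=\sup_{i\geq1}\frac{|\langle P_nf,P_n\phi_i\rangle_2-\widehat f(i)|}{i\|\phi_i\|_\infty}.
\]

\begin{theorem}\label{thm:filter}
Fix $\Lambda,B\geq1$. With probability at least $1-Ce^{-t}$, we have $\Lt\succeq0$ and the following, where $C$ may depend on $\Lambda$ and $B$.
\begin{enumerate}
\item[(a)] For all $1$-Lipschitz $w$ with $|w|\leq1$ and all $f\in PW_\Lambda$,
\[
\|\Err(w,f)\|_2\leq C\delta_n\|f\|,\qquad\|\Pi_\Lambda\Err(w,f)\|_2\leq C\eta_n\|f\|.
\]
\item[(b)] For all $w\in\mathcal{W}_B$ and all bounded measurable $f$,
\[
\|\Err(w,f)\|_2\leq C\big(\delta_n\|f\|+\delta_n\|P_nf\|_2+q_n(f)\big).
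\]
\end{enumerate}
\end{theorem}

The second estimate in (a) says that only the smaller error $\eta_n$ reaches the low frequencies. We use it to prove our main result.

\begin{theorem}\label{thm:network}
Fix $B\geq1$, a $1$-Lipschitz activation with $\sigma(0)=0$, and bounded measurable inputs $f_1,\ldots,f_{C_0}$. With probability at least $1-Ce^{-t}$,
\[
\max_k\|\bx^{(\ell)}_k-P_nf^{(\ell)}_k\|_2\leq C\big(\sqrt\ell\,\delta_n+\ell\,\eta_n\big)\max_k\|f_k\|_\infty
\]
holds simultaneously for all normalized MFCNs with filters in $\mathcal{W}_B$, of all depths $\ell$ and all widths. The constant $C$ may depend on $B$ and $C_0$.
\end{theorem}

Taking $t=9\log n$ gives probability $1-\mathcal{O}(n^{-9})$, as in \citet{johnson24}. For $s=2$, our graph radius is theirs up to a logarithm. In that case their bound $\ell n^{-1/(d+4)}$ already improves, up to logarithms, to $\sqrt\ell\,n^{-3/(d+4)}+\ell n^{-4/(d+4)}+\ell n^{-1/2}$.

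\begin{remark}[Arbitrary Lipschitz filters]\label{rem:band}
\citet{johnson24} allow any $1$-Lipschitz filters with $|w|\leq1$. Their proof uses the band limit at every hidden layer, and Appendix~\ref{app:band} shows that bandlimited inputs alone do not suffice for their bound. So suppose that all $f^{(l)}_k$, $l<\ell$, lie in $PW_\Lambda$, and let $e_l=\max_k\|\bx^{(l)}_k-P_nf^{(l)}_k\|_2$. Since $w(\Lt)$ and $\sigma$ are nonexpansive, Theorem~\ref{thm:filter}(a) gives their recursion with our rate:
\[
e_{l+1}\leq A_l\big(e_l+C\delta_n\max_k\|f_k^{(l)}\|\big).
\]
Moreover, multiplying the filters by a compactly supported Lipschitz cutoff, equal to one on the band and bounded by one, leaves the continuum network unchanged. Theorem~\ref{thm:network} then applies if the network is normalized and $\sigma(0)=0$.
\end{remark}

Our last theorem is a lower bound for every method. An \emph{estimator} is any measurable function $\widehat\bx$ of the sample. It may use full knowledge of $\M$, the network, and the input.

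\begin{theorem}\label{thm:lower}
Let $\rho_0=1/\operatorname{vol}(\M)$ and $\Gamma\geq2\max(\rho_0,1/\rho_0)$, and let $B$ be sufficiently large. There is a smooth input such that, for all large $n$ and every $\ell\geq1$, some normalized single-channel ReLU network with filters in $\mathcal{W}_B$ satisfies
\[
\inf_{\widehat\bx}\sup_{\rho\in\mathcal{P}_s(\Gamma)}\mathbb{P}_\rho\Big(\|\widehat\bx-P_nf^{(\ell)}\|_2\geq c\big(n^{-\frac{s+1}{2s+d}}+\min(1,\ell/\sqrt n)\big)\Big)\geq\frac14.
\]
\end{theorem}

If $s\geq d/2$, then $\eta_n\leq2\sqrt{t/n}$ and $\delta_n^2\leq C/\sqrt n$. Also, $\sqrt\ell\,\delta_n\leq\ell/\sqrt n$ whenever $\ell\geq n\delta_n^2$. Theorems~\ref{thm:network} and \ref{thm:lower} therefore give the following.

\begin{corollary}
Let $s\geq\max(2,d/2)$, and let $\Gamma$ and $B$ be as in Theorem~\ref{thm:lower}. In the worst case over the networks of Theorem~\ref{thm:network}, the minimax rate in probability is $\ell/\sqrt n$ for
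\[
n^{\frac{d-2}{2s+d}}+\log n\leq\ell\leq\sqrt n,
\]
and a consistent implementation exists if and only if $\ell=o(\sqrt n)$.
\end{corollary}

For a smooth density, we may choose $s$ so that this range contains all depths between $n^\gamma$ and $\sqrt n$, for any given $\gamma>0$. Our bounds also match at bounded depth, for all $s\geq2$ and $d\geq3$. We do not know whether the factor $\sqrt\ell$ is needed at the depths in between, and we do not determine the threshold depth when $s<d/2$. The cost of increasing $s$ is a denser graph, with degrees of order $n^{2s/(2s+d)}$.

\newpage
\appendix

\section{Further Details on the Band Limit}\label{app:band}

Here we show that the bound of \citet{johnson24} needs some hypothesis on the hidden features or on the filters. No other proof uses this example.

Take the unit circle with uniform density, and their Laplacian $\mathbf{L}_{n,h}$ with $h=(\log n/n)^{1/5}$. Their bound is then $\mathcal{O}(h)$ at depth two. Use the input $\cos x$, the activation $|\cdot|$, the filter $1$ in the first layer, and $w(\lambda)=\min(1,\operatorname{dist}(\lambda,\operatorname{spec}\cL))$ in the second. The continuum output is zero. The error is therefore $\|w(\mathbf{L}_{n,h})P_nf\|_2$, where $f=|\cos x|=\sum_{k\text{ even}}a_k\cos kx$ and $|a_k|\asymp(1+k)^{-2}$.

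The eigenvalues of $\cL$ are $k^2/(4\pi)$. The operator $\cL_h$ in \eqref{eq:nonlocal} below multiplies $\cos kx$ by
\[
\lambda_{k,h}=\frac{3}{2\pi h^3}\Big(r-\frac{\sin kr}{k}\Big)=\frac{k^2}{4\pi}-\frac{k^4h^2}{80\pi}+\mathcal{O}(k^2h^2+k^6h^4),\qquad r=2\arcsin(h/2),
\]
with $\lambda_{0,h}=0$. Hence $w(\lambda_{k,h})\geq c$ for $h^{-1/2}\leq k\leq2h^{-1/2}$. The uniformly bounded function $G=\sum_ka_kw(\lambda_{k,h})\cos kx$ thus has $\|G\|\geq ch^{3/4}$. By Chebyshev's inequality, $\|P_nG\|_2\geq ch^{3/4}$ with probability tending to one.

Computing a variance gives $\E\|(\mathbf{L}_{n,h}-\lambda_{k,h})P_n\cos kx\|_2^2\leq Ck^2/(nh^3)\leq Ck^2h^2$. Since $w$ is bounded and $1$-Lipschitz,
\[
\E\|w(\mathbf{L}_{n,h})P_nf-P_nG\|_2\leq C\sum_{k\geq1}k^{-2}\min(1,kh)\leq Ch\log(1/h).
\]
So the error is at least $ch^{3/4}$ with probability tending to one.

\section{Auxiliary Results}\label{app:aux}

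We will often use
\[
n^{-1}=\epsilon^{2s+d},\qquad\eta_n\leq C\delta_n,\qquad\delta_n^2+\epsilon^{s-1}\delta_n\leq C\eta_n.
\]
The letter $b$ denotes an exponent which depends only on $d$ and $s$ and may increase from line to line. Geodesic balls are written $\Ball(x,r)$. We put $\|g\|_{H^k}=\|(1-\Delta)^{k/2}g\|_{L^2(dx)}$ and $\|g\|_*=\|g\|_{C^2}+\|g\|_{H^{s+1}}$.

By Weyl's law and the min-max principle, the $i$-th eigenvalues of $1-\Delta$ and $1+\cL$ are both comparable to $i^{2/d}$. We also have
\begin{equation}\label{eq:elliptic}
\Delta g=-2\rho^{-1}(\nabla\rho\cdot\nabla g+\cL g),\qquad\|g\|_{H^2}\leq C\|(1+\cL)g\|,\qquad\|\phi_i\|_*\leq Ci^b.
\end{equation}
The two inequalities follow from the identity and the $W^{k,p}$ estimates for $\Delta$. For the last one, the coefficients are in $C^{s-1}$, so boundedly many bootstrap steps, each costing a factor $C(1+\lambda_i)$, put $\phi_i$ in $W^{s+1,p}\subseteq C^2$ with $p>\max(2,d)$.

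We recall three probabilistic results. Their constants are universal.

\begin{theorem}\label{thm:recall}
Let $Z_1,\ldots,Z_n$ be independent, let $\bar Z=\frac1n\sum_i(Z_i-\E Z_i)$, and let $r\geq1$.
\begin{enumerate}
\item[(i)] (Talagrand's inequality; \citealp{kleinrio}.) Suppose that the $Z_i$ are Euclidean vectors with $|Z_i|\leq U$, $\E|Z_i|^2\leq S^2$, and $\E(Z_i\cdot y)^2\leq W^2$ for all unit $y$. Then $|\bar Z|\leq C(S/\sqrt n+W\sqrt{r/n}+Ur/n)$ with probability at least $1-e^{-r}$.
\item[(ii)] (Matrix Bernstein inequality; \citealp{tropp}.) Suppose that the $Z_i$ are $N\times N$ matrices with $0\preceq Z_i\preceq UI$ and $\E Z_i\preceq WI$. Then $\|\bar Z\|_{\mathrm{op}}\leq C(\sqrt{UWr/n}+Ur/n)$ with probability at least $1-2Ne^{-r}$.
\item[(iii)] (Decoupling; \citealp{dlp}.) Let $(y_i)$ be an independent copy of $(x_i)$, and let the kernels $K_{ij}$ take values in a Banach space with norm $|\cdot|$. For all $u>0$,
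\[
\mathbb{P}\Big(\Big|\sum_{i\neq j}K_{ij}(x_i,x_j)\Big|\geq u\Big)\leq C\,\mathbb{P}\Big(C\Big|\sum_{i\neq j}K_{ij}(x_i,y_j)\Big|\geq u\Big).
\]
\end{enumerate}
\end{theorem}

\subsection{The Bias}

Let $m_d=(d+2)/v_d$ and $k_h(x,y)=m_dh^{-d-2}\mathbf{1}_{|x-y|<h}$. Define
\begin{equation}\label{eq:nonlocal}
\cL_hu(x)=\int k_h(x,y)(u(x)-u(y))\,d\mu(y),\qquad\widetilde\cL=\sum_jc_j\cL_{2^j\epsilon}.
\end{equation}
Put $\cE_h(u,v)=\langle\cL_hu,v\rangle$. Let $\cE(u,v)=\frac12\int\rho^2\nabla u\cdot\nabla v\,dx$, which is the form of $\cL$.

\begin{lemma}\label{lem:bias}
For small $h$, $\|\cL_hu\|_\infty\leq C\|u\|_{C^2}$. Moreover, for integers $0\leq p,q\leq s$ with $p+q\geq1$,
\[
\|(\widetilde\cL-\cL)u\|\leq C\epsilon^{s-1}\|u\|_{H^{s+1}},\qquad|\langle\widetilde\cL u,v\rangle-\cE(u,v)|\leq C\epsilon^{p+q}\|u\|_{H^{p+1}}\|v\|_{H^{q+1}}.
\]
\end{lemma}

\begin{proof}
By approximation, we may take $\rho,u,v$ smooth. Let $\pi:S\M\to\M$ be the unit tangent bundle and $g_r$ the geodesic flow. The signed chord length $r\,|(\pi g_r\omega-\pi\omega)/r|$ is smooth in $(\omega,r)$ for small $r$, with $r$-derivative one at $r=0$. Let $\tau(\omega,r)$ be its inverse in $r$, so that $\tau(-\omega,-r)=-\tau(\omega,r)$. For $0\leq\beta\leq1$ and small $|r|$, the maps $\Psi_{\beta,r}(\omega)=g_{\beta\tau(\omega,r)}\omega$ are $C^1$-close to the identity. They therefore form a smooth family of diffeomorphisms of $S\M$.

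The map $Y(\omega,r)=\pi\Psi_{1,r}(\omega)$, with $\omega\in S_x\M$ and $0<r<h$, parametrizes $\{y:0<|x-y|<h\}$. Its volume element is $J(\omega,r)r^{d-1}dr\,d\omega$, where $J$ is smooth across $r=0$ and $J(\omega,0)=1$. Regarding $du$ as a function on $S\M$, put
\[
\mathcal{Q}u(\omega,r)=\frac{u(Y(\omega,r))-u(\pi\omega)}{r}=\frac{\tau(\omega,r)}{r}\int_0^1du(\Psi_{\beta,r}\omega)\,d\beta.
\]
Substituting $r=hz$ gives
\begin{align}
h\cL_hu(x)&=-m_d\int_0^1z^d\int_{S_x\M}\big(J\,\rho(Y)\,\mathcal{Q}u\big)(\omega,hz)\,d\omega\,dz,\label{eq:odd}\\
\cE_h(u,v)&=\frac{m_d}{2}\int_0^1z^{d+1}\int_{S\M}\rho(\pi\omega)\big(J\,\rho(Y)\,\mathcal{Q}u\,\mathcal{Q}v\big)(\omega,hz)\,d\omega\,dz.\label{eq:even}
\end{align}
The right-hand sides make sense for small $h$ of either sign. Under $(\omega,r)\mapsto(-\omega,-r)$, the functions $Y$ and $J$ are unchanged and $\mathcal{Q}u$ changes sign. Thus \eqref{eq:odd} is odd in $h$, while \eqref{eq:even} is even and equals $\cE(u,v)$ at $h=0$. The $c_j$ are the Lagrange weights at zero for the nodes $4^j$, so
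\begin{equation}\label{eq:lagrange}
\sum_jc_j\,\varphi(2^j\epsilon)=\varphi(0)\quad\text{for every even polynomial $\varphi$ of degree less than $2s$.}
\end{equation}

The first $h$-derivative of \eqref{eq:odd} is bounded by $C\|u\|_{C^2}$, which proves the first claim. Its $s$-th derivative has $L^2$ norm at most $C\|u\|_{H^{s+1}}$. By Taylor's theorem, $\cL_hu$ is an even polynomial in $h$ of degree at most $s-2$, plus an error of norm at most $Ch^{s-1}\|u\|_{H^{s+1}}$. The constant term is $\cL u$ because $\cE_h\to\cE$. Now \eqref{eq:lagrange} gives the second claim.

For the third claim, it likewise suffices to bound the derivative of order $p+q$ of \eqref{eq:even}. That expression is an average, over a compact set of parameters, of integrals
\[
\int_{S\M}G_h\prod_{j=1}^4F_j\circ\Psi^j_h\,d\omega,\qquad(F_1,F_2,F_3,F_4)=(\rho\circ\pi,\rho\circ\pi,du,dv),
\]
where the functions $G_h$ and the diffeomorphisms $\Psi_h^j$ are smooth in all variables and depend only on $\M$. Fix finitely many vector fields $X$ which span every tangent space of $S\M$. Differentiating in $h$ gives a finite sum of integrals of the same form, in each of which at most one $F_j$ is replaced by some $XF_j$. Before differentiating, we may change variables so that one chosen $\Psi^j_h$ is the identity. The chosen factor then receives no derivative.

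Allow the four factors $s,s,p,q$ derivatives, respectively. Any two allowances sum to at least $p+q$. Hence, after fewer than $p+q$ differentiations, each term has at most one factor whose allowance is used up, and we protect that factor at the next step. After $p+q$ steps, no allowance has been exceeded. We finish by bounding the first two factors in $L^\infty$ and the last two in $L^2$.
\end{proof}

\subsection{Positivity and Interpolation}

Let $\epsilon'=\epsilon/\log n$, and partition $\M$ into the Voronoi cells of a maximal $\epsilon'$-separated set. Call the sample \emph{balanced} if its empirical measure $\mu_n$ satisfies $|\mu_n(T)/\mu(T)-1|\leq1/\log n$ for every cell $T$. Since $n\mu(T)\geq c\epsilon^{-2s}/\log^dn$, Chernoff's bound shows that this fails with probability $\mathcal{O}(n^{-20})$. Call a measure $\nu$ \emph{regular} if $\nu(\Ball(x,\epsilon))\leq C_1\epsilon^d$ for all $x$. We fix $C_1$ so that $\mu$ and every balanced $\mu_n$ are regular.

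Let $V$ be the span of the eigenfunctions of $1-\Delta$ with eigenvalue at most $\epsilon^{-2}$, and let $\pi_V$ be the $L^2(dx)$-orthogonal projection onto it. Then $\dim V\leq C\epsilon^{-d}$, and
\[
\|v\|_{H^{k+1}}\leq\epsilon^{-1}\|v\|_{H^k}\quad(v\in V),\qquad\|g-\pi_Vg\|_{H^k}\leq\epsilon\|g\|_{H^{k+1}}.
\]
For $j\leq2$, let $g^{[j]}(x)$ be the supremum of $\sum_{i\leq j}|\nabla^ig|$ over $\Ball(x,2^s\epsilon)$. The embedding $H^d\subseteq L^\infty$ on rescaled balls gives
\[
g^{[j]}(x)^2\leq C\epsilon^{-d}\sum_{i\leq j}\sum_{k\leq d}\epsilon^{2k}\int_{\Ball(x,2^{s+1}\epsilon)}|\nabla^{i+k}g|^2.
\]
Integrating in $x$, we obtain, for regular $\nu$,
\begin{equation}\label{eq:sampling}
\|g^{[j]}\|_{L^2(\nu)}+\epsilon^{d/2}\|g^{[j]}\|_\infty\leq C\sum_{k=0}^d\epsilon^k\|g\|_{H^{j+k}}.
\end{equation}
When $g\in V$, the right-hand side is at most $C\|g\|_{H^j}$.

The next two lemmas use energy comparisons of the kind developed by \citet{bik} and \citet{gtghs}.

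\begin{lemma}\label{lem:pos}
If the sample is balanced, then $\Lt\succeq\frac12\mathbf{L}_{n,\epsilon}$.
\end{lemma}

\begin{proof}
Split each cell into pieces of equal $\mu$-measure, one for each sample point in it. Each piece has measure $(1+o(1))/n$ and lies within $2\epsilon'$ of its point. Given $\bz\in\R^n$, let $Z$ equal $\sqrt nz_i$ on the piece belonging to $x_i$, and put
\[
T(r)=\int_\M\int_{\xi\in T_x\M,\,|\xi|<r}\rho(x)^2|Z(\exp_x\xi)-Z(x)|^2d\xi\,dx.
\]
At distances $\mathcal{O}(\epsilon)$, the density and the Jacobian of $\exp_x$ vary by factors $1+o(1)$, and Euclidean and geodesic distances differ by $\mathcal{O}(\epsilon^3)$. Hence, uniformly in $\bz$, for $h=2^j\epsilon$,
\begin{equation}\label{eq:sandwich}
(1-o(1))T(h-5\epsilon')\leq2m_d^{-1}h^{d+2}\langle\mathbf{L}_{n,h}\bz,\bz\rangle_2\leq(1+o(1))T(h+5\epsilon').
\end{equation}

Cut each geodesic into $k=2^j$ equal parts, apply the Cauchy--Schwarz inequality, and substitute $\xi=k\xi'$. Since the geodesic flow preserves $d\xi'\,dx$, we get $T(kr)\leq(1+o(1))k^{d+2}T(r)$ for $r\leq2\epsilon$.

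Next, let $e(x)=\int_{\Ball(x,\epsilon-5\epsilon')}|Z(x)-Z(y)|^2dy$. If $|\operatorname{dist}(x,y)-\epsilon|\leq5\epsilon'$, averaging over the ball of radius $\epsilon/3$ about the midpoint of $x$ and $y$ gives $|Z(x)-Z(y)|^2\leq C\epsilon^{-d}(e(x)+e(y))$. Integrating over these pairs gives $T(\epsilon+5\epsilon')\leq(1+C\epsilon'/\epsilon)T(\epsilon-5\epsilon')$.

Together with \eqref{eq:sandwich}, these two inequalities show that $\mathbf{L}_{n,2^j\epsilon}\preceq(1+o(1))\mathbf{L}_{n,\epsilon}$. Finally, $c_0\geq1$ and $|c_j|\leq c_0\prod_{i=1}^j(4^i-1)^{-1}$, so $\sum_{j\geq1}|c_j|\leq5c_0/14$. Therefore $\Lt\succeq(9/14-o(1))\mathbf{L}_{n,\epsilon}$.
\end{proof}

For a balanced sample, we may now define $\bR=(I+\Lt)^{-1}$ and $\|\bz\|_{\cE}^2=\langle(I+\Lt)\bz,\bz\rangle_2$.

\begin{lemma}\label{lem:interp}
If the sample is balanced, then for every $\bz\in\R^n$ there is $v\in V$ with $\|v\|_{H^1}\leq C\|\bz\|_\cE$ and $\|\bz-P_nv\|_2\leq C\epsilon\|\bz\|_\cE$.
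\end{lemma}

\begin{proof}
Let $p$ range over a maximal $\epsilon/10$-separated set. Take a partition of unity $\chi_p$ supported in $\Ball_p=\Ball(p,\epsilon/5)$, with $|\nabla^k\chi_p|\leq C\epsilon^{-k}$ for $k\leq d$. These balls have bounded overlap, and each contains about $n\epsilon^d$ sample points. Let $\bar z_p$ be the mean of $\sqrt nz_i$ over $x_i\in\Ball_p$, and set $g=\sum_p\bar z_p\chi_p$. Then $\|g\|\leq C\|\bz\|_2$.

Any two sample points in intersecting balls are adjacent at radius $\epsilon$. Jensen's inequality and Lemma~\ref{lem:pos} thus give
\[
\frac1n\sum_p\sum_{x_i\in\Ball_p}(\sqrt nz_i-\bar z_p)^2+\epsilon^d\sum_{\Ball_p\cap\Ball_q\neq\emptyset}(\bar z_p-\bar z_q)^2\leq C\epsilon^2\langle\mathbf{L}_{n,\epsilon}\bz,\bz\rangle_2\leq C\epsilon^2\|\bz\|_\cE^2.
\]
The first sum bounds $\|\bz-P_ng\|_2^2$. Since $\nabla^kg=\sum_q(\bar z_q-\bar z_p)\nabla^k\chi_q$ on $\Ball_p$, the second gives $\|g\|_{H^k}\leq C\epsilon^{1-k}\|\bz\|_\cE$ for $1\leq k\leq d$. Take $v=\pi_Vg$. Then $\|g-v\|_{H^k}\leq C\epsilon^{1-k}\|\bz\|_\cE$ for $0\leq k\leq d$, so \eqref{eq:sampling} gives $\|P_n(g-v)\|_2\leq C\epsilon\|\bz\|_\cE$.
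\end{proof}

\subsection{The Sampling Error}

We first reduce graph energies to independent sums. For one of our radii $h$, let
\[
K(x,y)=\tfrac12k_h(x,y)(u(x)-u(y))(v(x)-v(y)),\qquad K_\nu(x)=\int K(x,y)\,d\nu(y).
\]
We will view $K$ as a scalar, as a linear functional of $v\in V$, or as a bilinear form on $V$. We have $\langle\mathbf{L}_{n,h}P_nu,P_nv\rangle_2=n^{-2}\sum_{i\neq j}K(x_i,x_j)$ and, for regular $\nu$,
\begin{equation}\label{eq:Knu}
|K_\nu(x)|\leq Cu^{[1]}(x)v^{[1]}(x).
\end{equation}
If $(y_j)$ is an independent sample and $\nu_i=\frac1n\sum_{j\neq i}\delta_{y_j}$, then
\[
\frac1{n^2}\sum_{i\neq j}\big(K(x_i,y_j)-\cE_h(u,v)\big)=\frac1n\sum_i\Big(K_{\nu_i}(x_i)-\int K_{\nu_i}d\mu\Big)+\frac{n-1}{n^2}\sum_j\big(K_\mu(y_j)-\cE_h(u,v)\big).
\]
When $(y_j)$ is balanced, the $\nu_i$ are regular. Conditioning on $(y_j)$ in the first sum and using Theorem~\ref{thm:recall}(iii), we obtain the following principle.

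\begin{quote}
(D) Suppose that a deviation bound holds for $\bar Z$ with $Z_i=K_{\nu_i}(x_i)$, uniformly over deterministic regular $\nu_i$. Then it holds for $\langle\mathbf{L}_{n,h}P_nu,P_nv\rangle_2-(1-\frac1n)\cE_h(u,v)$, up to constant factors in the bound and in the failure probability, and an additional failure probability $\mathcal{O}(n^{-20})$.
\end{quote}
In each application, the term $\cE_h/n$ has norm $\mathcal{O}(1/n)$ and is absorbed in the bound.

For $\xi\in\R^n$, let $\|\xi\|_-=\sup\{\langle\xi,P_nv\rangle_2:v\in V,\ \|v\|_{H^2}\leq1\}$. Weak norms of graph residuals are also used by \citet{gtlv}. The next proof adapts the Aubin--Nitsche duality argument (see \citealp{ciarlet}).

\begin{lemma}\label{lem:dual}
With probability $1-\mathcal{O}(n^{-9})$, the sample is balanced and $\|\bR\xi\|_2\leq C(\epsilon^2\|\xi\|_2+\|\xi\|_-)$ for all $\xi\in\R^n$.
\end{lemma}

\begin{proof}
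We first show that, with this probability, all $u,v\in V$ satisfy
\begin{align}
\|(I+\Lt)P_nu\|_2&\leq C\|u\|_{H^2},\label{eq:stab}\\
|\langle(I+\Lt)P_nu,P_nv\rangle_2-\langle(1+\cL)u,v\rangle|&\leq C\epsilon\|u\|_{H^2}\|v\|_{H^1}.\label{eq:form}
\end{align}

Given $x_i$, the vector $\frac1n\sum_jk_h(x_i,x_j)(x_j-x_i)$ has mean $\mathcal{O}(1)$, by Lemma~\ref{lem:bias} applied to the coordinate functions. Its summands have size $\mathcal{O}(\epsilon^{-d-1})$ and variance $\mathcal{O}(\epsilon^{-d-2})$. Since $n\epsilon^{d+2}\geq\log n$, Bernstein's inequality shows that it is $\mathcal{O}(1)$ for all $i$. On an edge,
\[
|u(x_j)-u(x_i)-\nabla u(x_i)\cdot(x_j-x_i)|\leq C\epsilon^2u^{[2]}(x_i).
\]
Therefore $\sqrt n|(\mathbf{L}_{n,h}P_nu)(i)|\leq Cu^{[2]}(x_i)$, and \eqref{eq:stab} follows from \eqref{eq:sampling}.

For \eqref{eq:form}, equip $V$ with the $H^1$ norm. The forms $K_{\nu_i}(x_i)$ and $(u,v)\mapsto u(x_i)v(x_i)$ are positive semidefinite. By \eqref{eq:sampling} and \eqref{eq:Knu}, they satisfy Theorem~\ref{thm:recall}(ii) with $U=C\epsilon^{-d}$ and $W=C$. By (D), the random error in \eqref{eq:form} is at most $C\epsilon^s\sqrt{\log n}\,\|u\|_{H^1}\|v\|_{H^1}$, and $\epsilon^s\sqrt{\log n}\leq\epsilon$. Lemma~\ref{lem:bias} with $(p,q)=(1,0)$ bounds the bias.

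Now let $\bz=\bR\xi$ and $\varrho=\epsilon^2\|\xi\|_2+\|\xi\|_-$, and take $v$ from Lemma~\ref{lem:interp}. Then
\[
\|\bz\|_\cE^2=\langle\xi,\bz-P_nv\rangle_2+\langle\xi,P_nv\rangle_2\leq C(\epsilon\|\xi\|_2+\epsilon^{-1}\|\xi\|_-)\|\bz\|_\cE,
\]
so $\epsilon\|\bz\|_\cE\leq C\varrho$. Put $g=(1+\cL)^{-1}v$ and $u=\pi_Vg$. By \eqref{eq:elliptic}, $\|u\|_{H^2}\leq C\|v\|$ and $\|g-u\|_{H^1}\leq C\epsilon\|v\|$. Using this, then \eqref{eq:form}, and then \eqref{eq:stab}, we get
\begin{align*}
\|v\|^2=\langle(1+\cL)g,v\rangle&\leq\langle(1+\cL)u,v\rangle+C\varrho\|v\|\\
&\leq\langle(I+\Lt)P_nu,P_nv\rangle_2+C\varrho\|v\|\\
&\leq\langle(I+\Lt)P_nu,\bz\rangle_2+C\varrho\|v\|=\langle P_nu,\xi\rangle_2+C\varrho\|v\|\leq C\varrho\|v\|.
\end{align*}
Hence $\|\bz\|_2\leq\|\bz-P_nv\|_2+C\|v\|\leq C\varrho$.
\end{proof}

\begin{lemma}\label{lem:res}
Fix $u,u'$ with $\|u\|_*,\|u'\|_*\leq1$, and let $\xi=\Lt P_nu-P_n\cL u$. With probability $1-\mathcal{O}(n^{-11})$, we have $\|\xi\|_2\leq C\epsilon^{s-1}$ and $\|\xi\|_-\leq C\delta_n$. With probability at least $1-Ce^{-t}$, we have $|\langle\xi,P_nu'\rangle_2|\leq C\eta_n$.
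\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bias}, $(\widetilde\cL-\cL)u$ is uniformly bounded and has norm at most $C\epsilon^{s-1}$. Bernstein's inequality gives $\|P_n(\widetilde\cL-\cL)u\|_2^2\leq C\epsilon^{2s-2}+C\log n/n\leq C\epsilon^{2s-2}$.

Next, let $\varphi(x,y)=k_h(x,y)(u(x)-u(y))$, so that $|\varphi|\leq C\epsilon^{-d-1}\mathbf{1}_{|x-y|<h}$. With $\be_i$ the standard basis,
\[
\mathbf{L}_{n,h}P_nu-(1-\tfrac1n)P_n\cL_hu=n^{-3/2}\sum_{i\neq j}\big(\varphi(x_i,x_j)-\cL_hu(x_i)\big)\be_i.
\]
Decouple, and condition on a balanced $(x_i)$. The sum becomes $\bar Z$ for $Z_j=n^{-1/2}\sum_{i\neq j}\varphi(x_i,y_j)\be_i$. Regularity of $\mu_n$ gives $\|Z_j\|_2\leq C\epsilon^{-1-d/2}$. By the Cauchy--Schwarz inequality,
\[
\E\langle Z_j,\bz\rangle_2^2\leq C\epsilon^{-1}\sum_iz_i^2\,\E|\varphi(x_i,y_j)|\leq C\epsilon^{-2}\|\bz\|_2^2.
\]
Theorem~\ref{thm:recall}(i), with $r=11\log n$, bounds $\|\bar Z\|_2$ by $C\epsilon^{-1-d/2}/\sqrt n=C\epsilon^{s-1}$. Summing over the radii proves the first claim.

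For the other claims, write
\begin{align*}
\langle\xi,P_nv\rangle_2={}&\big[\langle\widetilde\cL u,v\rangle-\cE(u,v)\big]+\sum_jc_j\big[\langle\mathbf{L}_{n,2^j\epsilon}P_nu,P_nv\rangle_2-\cE_{2^j\epsilon}(u,v)\big]\\
&-\big[\langle P_n\cL u,P_nv\rangle_2-\langle\cL u,v\rangle\big].
\end{align*}
By (D) and \eqref{eq:Knu}, the random brackets reduce to averages $\bar Z$ with $|Z_i(v)|\leq Cv^{[1]}(x_i)$.

First equip $V$ with the $H^2$ norm. The deterministic bracket has norm at most $C\epsilon^{s+1}$, by Lemma~\ref{lem:bias} with $(p,q)=(s,1)$. By \eqref{eq:sampling}, $\E Z_i(v)^2\leq C\|v\|_{H^1}^2$, and we may take $W=C$ and $U=C\epsilon^{-d/2}$ in Theorem~\ref{thm:recall}(i). Summing over the $H^2$-normalized eigenfunctions of $\Delta$ in $V$, we may take
\[
S^2=C\sum_{k\leq\dim V}k^{-2/d}\leq C(\epsilon^{2-d}+\log n).
\]
Since $\epsilon^{1-d/2}/\sqrt n=\epsilon^{s+1}$, the choice $r=11\log n$ gives $\|\xi\|_-\leq C\delta_n$.

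Finally, take $v=u'$. The deterministic bracket is $\mathcal{O}(\epsilon^{2s})$, by Lemma~\ref{lem:bias} with $p=q=s$. The $Z_i$ are now bounded scalars, so Hoeffding's inequality bounds the other brackets by $C\sqrt{t/n}$.
\end{proof}

\section{The Proof of Theorem \ref{thm:filter}}\label{app:filter}

Let $\xi_i=(\Lt-\lambda_i)P_n\phi_i$. We use \eqref{eq:elliptic}, Lemmas~\ref{lem:dual} and \ref{lem:res}, and Hoeffding's inequality. With probability $1-\mathcal{O}(n^{-9})$, the sample is balanced and, for all $i,j\leq n$,
\begin{equation}\label{eq:event}
\|\xi_i\|_2\leq Ci^b\epsilon^{s-1},\qquad\|\bR\xi_i\|_2\leq Ci^b\delta_n,\qquad|\langle P_n\phi_i,P_n\phi_j\rangle_2-\mathbf{1}_{i=j}|\leq C(ij)^b\delta_n.
\end{equation}
We work on this event. Except in Step 3, $\Lambda\geq1$ is arbitrary and the constants do not depend on it.

\paragraph{Step 1: Bandlimited signals.}
As in \citet{levie}, we pass from residuals to filters without matching individual eigenvectors. For $\lambda,\lambda'\geq0$, the bound $1+\lambda'\leq1+\lambda+|\lambda'-\lambda|$ implies
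\begin{equation}\label{eq:scalar}
\min(2,|\lambda'-\lambda|)\leq(3+\lambda)\frac{|\lambda'-\lambda|}{1+\lambda'}.
\end{equation}
If $w$ is $1$-Lipschitz and $|w|\leq1$, the spectral theorem therefore gives $\|\Err(w,\phi_i)\|_2\leq(3+\lambda_i)\|\bR\xi_i\|_2\leq Ci^b\delta_n$ for $i\leq n$. For $i>n$ we have $i\delta_n\geq1$, and a bound of the same form follows from $\|\Err(w,\phi_i)\|_2\leq2\|\phi_i\|_\infty$. Summing over $i$,
\begin{equation}\label{eq:band}
\|\Err(w,f)\|_2\leq C\Lambda^b\delta_n\|f\|\qquad(f\in PW_\Lambda).
\end{equation}
This proves the first estimate of (a).

\paragraph{Step 2: The low graph frequencies.}
Let $\Lambda'=C_2\Lambda$, where $C_2\geq1$ is chosen below, and let $\kappa=\dim PW_{\Lambda'}$. Let $\bQ$ be the orthogonal projection onto the complement of $P_n(PW_{\Lambda'})$.

Given $\bz$, take $v$ from Lemma~\ref{lem:interp}, and let $v'$ be its $L^2(\mu)$ projection onto $PW_{\Lambda'}$. Then $\|v-v'\|\leq C(\Lambda')^{-1/2}\|\bz\|_\cE$ and $\|v'\|_{C^1}\leq C\kappa^b\|\bz\|_\cE$. Comparing a function with its averages over balls of radius $\epsilon$ shows that $\|P_ng\|_2\leq C\|g\|+C\epsilon\|g^{[1]}\|_{L^2(\mu_n)}$. Applying this to $g=v-v'$ and using \eqref{eq:sampling} for $v$, we get
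\[
\|\bQ\bz\|_2\leq\|\bz-P_nv'\|_2\leq C\big((C_2\Lambda)^{-1/2}+\epsilon\kappa^b\big)\|\bz\|_\cE,
\]
with $C$ independent of $C_2$. Fix $C_2$ so that $CC_2^{-1/2}\leq1/4$. There are then $b_*=b_*(d,s)$ and $c_*>0$ such that
\begin{equation}\label{eq:small}
\epsilon\Lambda^{b_*}\leq c_*
\end{equation}
implies three things: $\kappa\leq n$; the Gram matrix of $P_n\phi_1,\ldots,P_n\phi_\kappa$ is at least $I/2$, by \eqref{eq:event}; and $\|\bQ\bz\|_2\leq\frac12\Lambda^{-1/2}\|\bz\|_\cE$ for all $\bz$.

Assume \eqref{eq:small}. The third property says that $\|\bQ\bR\bQ\|_{\mathrm{op}}\leq1/(4\Lambda)$. Also, $\bQ\bR P_n\phi_i=-(1+\lambda_i)^{-1}\bQ\bR\xi_i$ for $i\leq\kappa$, so the Gram bound gives $\|\bQ\bR(I-\bQ)\|_{\mathrm{op}}\leq C\Lambda^b\delta_n$. We now argue as in \citet{dk}. Since $\Pi_\Lambda=\bR\Pi_\Lambda(I+\Lt)\Pi_\Lambda$,
\[
\|\bQ\Pi_\Lambda\|_{\mathrm{op}}\leq\Lambda\|\bQ\bR\Pi_\Lambda\|_{\mathrm{op}}\leq\tfrac14\|\bQ\Pi_\Lambda\|_{\mathrm{op}}+\Lambda\|\bQ\bR(I-\bQ)\|_{\mathrm{op}}.
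\]
Consequently,
\begin{equation}\label{eq:angle}
\|\bQ\Pi_\Lambda\|_{\mathrm{op}}\leq C\Lambda^b\delta_n.
\end{equation}

\paragraph{Step 3: The second estimate of (a).}
Here $\Lambda$ is fixed, so \eqref{eq:small} holds for large $n$ and $\kappa\leq C$. By Lemma~\ref{lem:res}, outside a further event of probability $Ce^{-t}$, we have $|\langle\xi_i,P_n\phi_j\rangle_2|\leq C\eta_n$ for all $i,j\leq\kappa$. The Gram bound then gives $\|(I-\bQ)\xi_i\|_2\leq C\eta_n$. Since $w$ is $1$-Lipschitz, \eqref{eq:event} and \eqref{eq:angle} give
\[
\|\Pi_\Lambda\Err(w,\phi_i)\|_2\leq\|\Pi_\Lambda\xi_i\|_2\leq\|(I-\bQ)\xi_i\|_2+\|\Pi_\Lambda\bQ\|_{\mathrm{op}}\|\xi_i\|_2\leq C(\eta_n+\delta_n\epsilon^{s-1})\leq C\eta_n.
\]
Summing over $i$ completes the proof of (a).

\paragraph{Step 4: General signals.}
Write $\varrho(f)=\delta_n\|f\|+\delta_n\|P_nf\|_2+q_n(f)$. Suppose first that $w$ is $1$-Lipschitz, bounded by one, and zero where $1+\lambda>\Lambda$. We claim that
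\begin{equation}\label{eq:piece}
\|\Err(w,f)\|_2\leq C\Lambda^b\varrho(f).
\end{equation}
If \eqref{eq:small} fails, then $\Lambda^{b_*(s+1)}\delta_n\geq c$, and the claim follows from $\|\Err(w,f)\|_2\leq\|P_nf\|_2+C\Lambda^b\|f\|$.

Otherwise, write $f=f'+g$, where $f'$ is the projection of $f$ onto $PW_{\Lambda'}$. The error for $f'$ is bounded by \eqref{eq:band}. Since $w(\cL)g=0$,
\[
\|\Err(w,g)\|_2\leq\|\Pi_\Lambda P_ng\|_2\leq\|\Pi_\Lambda\bQ\|_{\mathrm{op}}\|P_ng\|_2+\Big(2\sum_{i\leq\kappa}\langle P_ng,P_n\phi_i\rangle_2^2\Big)^{1/2}.
\]
For the first term, use \eqref{eq:angle} and $\|P_ng\|_2\leq\|P_nf\|_2+C\Lambda^b\|f\|$. For the second, use \eqref{eq:event} and
\[
\langle P_ng,P_n\phi_i\rangle_2=\langle P_nf,P_n\phi_i\rangle_2-\widehat f(i)-\sum_{j\leq\kappa}\widehat f(j)\big(\langle P_n\phi_j,P_n\phi_i\rangle_2-\mathbf{1}_{i=j}\big).
\]
This proves \eqref{eq:piece}.

We now fix $a=a(d,s)$ to be at least $b+1$, with $b$ as in \eqref{eq:piece}, and so large that
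\begin{equation}\label{eq:summable}
\sum_i(1+\lambda_i)^{-a}\|\phi_i\|_\infty\leq C.
\end{equation}
Let $\chi_j$, $j\geq0$, be the piecewise linear partition of unity with nodes at $1+\lambda=2^j$. If $w\in\mathcal{W}_B$, then $\chi_j(w-w_\infty)$ vanishes where $1+\lambda>2^{j+1}$, and its supremum and Lipschitz constant are at most $CB2^{-ja}$. The constant filter $w_\infty$ has zero error. Summing \eqref{eq:piece} over $j$ proves (b). \qed

\section{The Proof of Theorem \ref{thm:network}}

By rescaling the inputs and the activation, we may assume that $\max_k\|f_k\|_\infty=1$. Since $|w|\leq1$, $|\sigma(x)|\leq|x|$, and $A_l\leq1$, every feature then satisfies $\|f^{(l)}_k\|\leq1$.

Let $\vartheta=1-1/(2B)$ and $\Lambda=(2B^2)^{1/a}$. Every $w\in\mathcal{W}_B$ satisfies
\begin{equation}\label{eq:damp}
|w(\lambda)|\leq\vartheta\qquad\text{when }1+\lambda>\Lambda.
\end{equation}
We write $f=f_{\mathrm{lo}}+f_{\mathrm{hi}}$, where $f_{\mathrm{lo}}$ is the projection of $f$ onto $PW_\Lambda$.

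The first lemma controls the quadrature error for all networks at once. It uses the layer-by-layer Rademacher method of \citet{bartlett}.

\begin{lemma}\label{lem:quad}
With probability at least $1-Ce^{-t}$, every feature $f$ of every network in Theorem~\ref{thm:network} satisfies
\[
q_n(f_{\mathrm{hi}})\leq C\sqrt{t/n},\qquad\|P_nf_{\mathrm{hi}}\|_2^2\leq\|f_{\mathrm{hi}}\|^2+C\sqrt{t/n}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal{G}=\{\sum_ig_i\phi_i:|g_i|\leq2B^2(1+\lambda_i)^{-a}\}$. If $\|f\|\leq1$ and $w\in\mathcal{W}_B$, then $f_{\mathrm{lo}}$ and $w(\cL)f-w_\infty f$ both lie in $\mathcal{G}$. Define increasing, convex, symmetric classes by
\[
\mathcal{F}_0=\operatorname{conv}\{\pm f_k\},\qquad\mathcal{F}_{l+1}=\operatorname{conv}\big(\mathcal{F}_0\cup\sigma(\vartheta\mathcal{F}_l+\mathcal{G})\cup-\sigma(\vartheta\mathcal{F}_l+\mathcal{G})\big).
\]
By induction, $f^{(l)}_k\in\mathcal{F}_l$. Thus every $f_{\mathrm{hi}}$ lies in the deterministic class $\mathcal{H}=\bigcup_l(\mathcal{F}_l+\mathcal{G})$. By \eqref{eq:summable} and $\vartheta<1$, all these classes are bounded by $C$ in the supremum norm. They are also separable in that norm, so the suprema below are measurable.

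Let $\Rad(\mathcal{A})=\E\sup_{g\in\mathcal{A}}\frac1n\sum_j\varepsilon_jg(x_j)$, where the $\varepsilon_j$ are independent signs. This quantity is additive under sums of classes and unchanged by negation or by taking convex hulls. By the contraction principle \citep[Section 4.2]{lt}, it does not increase when $1$-Lipschitz maps are applied to the values $g(x_j)$.

For each of our classes, the supremum has standard deviation at most $C/\sqrt n$, by the Efron--Stein inequality. The complexity of a union of three classes therefore exceeds the largest of their complexities by at most $C/\sqrt n$. Directly from the definitions, $\Rad(\mathcal{F}_0)+\Rad(\mathcal{G})\leq C/\sqrt n$. Hence
\[
\Rad(\mathcal{F}_{l+1})\leq\vartheta\,\Rad(\mathcal{F}_l)+C/\sqrt n,
\]
and monotone convergence gives $\Rad(\mathcal{H})\leq C/\sqrt n$.

Now apply symmetrization, contraction, and the bounded differences inequality to $\{g^2:g\in\mathcal{H}\}$. This gives the second claim. The same steps, applied to $\{g\phi_i:g\in\mathcal{H}\}$, bound its deviation by $C\|\phi_i\|_\infty\sqrt{(t+2\log i)/n}$ with probability at least $1-2i^{-2}e^{-t}$. A union bound over $i$ gives the first claim.
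\end{proof}

From now on, we work on the events of Theorem~\ref{thm:filter} and Lemma~\ref{lem:quad}, and the argument is deterministic. The next lemma replaces the triangle inequality in the usual layerwise recursion.

\begin{lemma}\label{lem:step}
Let $f$ be a feature, $w\in\mathcal{W}_B$, and $\bx\in\R^n$. Put $\be=\bx-P_nf$ and $\be'=w(\Lt)\bx-P_nw(\cL)f$. Then
\begin{align*}
\|\be'\|_2^2&\leq\|\be\|_2^2+C\|\be\|_2\big(\eta_n+\delta_n\|f_{\mathrm{hi}}\|\big)+C\delta_n^2,\\
\|w(\cL)f\|^2&\leq\|f\|^2-(1-\vartheta^2)\|f_{\mathrm{hi}}\|^2.
\end{align*}
\end{lemma}

\begin{proof}
The second inequality follows from \eqref{eq:damp}. By Theorem~\ref{thm:filter}(b), Lemma~\ref{lem:quad}, and $\delta_n^2\leq C\eta_n$,
\[
\|\Err(w,f_{\mathrm{hi}})\|_2\leq C\big(\delta_n\|f_{\mathrm{hi}}\|+\delta_n\sqrt{\eta_n}+\eta_n\big)\leq C\big(\eta_n+\delta_n\|f_{\mathrm{hi}}\|\big)\leq C\delta_n.
\]
We have $\be'=w(\Lt)\be+\Err(w,f_{\mathrm{lo}})+\Err(w,f_{\mathrm{hi}})$. Apply Theorem~\ref{thm:filter}(a) to $w/B$ and $f_{\mathrm{lo}}$, and use \eqref{eq:damp} on the range of $I-\Pi_\Lambda$. This gives
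\begin{align*}
\|\Pi_\Lambda\be'\|_2&\leq\|\Pi_\Lambda\be\|_2+C\big(\eta_n+\delta_n\|f_{\mathrm{hi}}\|\big),\\
\|(I-\Pi_\Lambda)\be'\|_2&\leq\vartheta\|(I-\Pi_\Lambda)\be\|_2+C\delta_n.
\end{align*}
Square and add these inequalities, using $(\vartheta x+y)^2\leq x^2+y^2/(1-\vartheta^2)$ in the second.
\end{proof}

Now fix a network of depth $\ell$, and let $E=\max_{l\leq\ell}\max_k\|\bx^{(l)}_k-P_nf^{(l)}_k\|_2$. We track the error and the remaining energy together, through
\[
\Phi(\bx,f)=\|\bx-P_nf\|_2^2+E\delta_n\sqrt\ell\,\|f\|^2,\qquad\Phi_l=\max_k\Phi(\bx^{(l)}_k,f^{(l)}_k).
\]
For a channel $(\bx,f)$ of a layer $l<\ell$, Lemma~\ref{lem:step} gives
\begin{align*}
\Phi\big(w(\Lt)\bx,w(\cL)f\big)-\Phi(\bx,f)&\leq CE\eta_n+C\delta_n^2+E\delta_n\Big(C\|f_{\mathrm{hi}}\|-(1-\vartheta^2)\sqrt\ell\,\|f_{\mathrm{hi}}\|^2\Big)\\
&\leq C\big(E\eta_n+\delta_n^2+E\delta_n/\sqrt\ell\big),
\end{align*}
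where we maximized the quadratic in $\|f_{\mathrm{hi}}\|$.

The function $\sqrt\Phi$ is a seminorm on pairs $(\bx,f)$, and the coefficients in \eqref{eq:layer} have absolute sum at most one. The two combination steps, taken together, therefore do not increase the maximum of $\Phi$ over channels. The activation increases neither term of $\Phi$. Thus
\[
\Phi_{l+1}\leq\Phi_l+C\big(E\eta_n+\delta_n^2+E\delta_n/\sqrt\ell\big).
\]
Since $\Phi_0\leq E\delta_n\sqrt\ell$, we conclude that
\[
E^2\leq\max_{l\leq\ell}\Phi_l\leq CE\big(\ell\eta_n+\sqrt\ell\,\delta_n\big)+C\ell\delta_n^2.
\]
Solving this quadratic inequality gives $E\leq C(\sqrt\ell\,\delta_n+\ell\eta_n)$. \qed

\section{The Proof of Theorem \ref{thm:lower}}

We use the testing methods of Le Cam and Fano (see \citealp[Chapter 2]{tsybakov}). The corresponding lower bounds for eigenvalues and eigenspaces are due to \citet{chaubet}.

Write $\cL_\rho$ for the Laplacian with density $\rho$. Fix an eigenfunction $\psi$ of $\cL_{\rho_0}=-\frac{\rho_0}{2}\Delta$, with eigenvalue $\lambda>0$ and $\|\psi\|_\infty=1$. We use the low-pass filters
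\[
w_\beta(\lambda')=\min\big(1,(1+\beta-\lambda')_+\big),\qquad\beta\in\{\lambda,\lambda+1\},
\]
which lie in $\mathcal{W}_B$ for large $B$. They have compact support, so by \eqref{eq:elliptic} there is a constant $A$ with $\|w_\beta^l(\cL_\rho)\psi\|_\infty\leq A$ for all $l\geq1$ and all $\rho\in\mathcal{P}_s(\Gamma)$. Take the input $A+\psi$, unit weights, and the filter $w_\beta$ in every layer. Since $w_\beta(0)=1$, ReLU acts as the identity at each layer, and the output is $A+w_\beta^\ell(\cL_\rho)\psi$. We prove the two terms of the lower bound separately. The theorem follows by using the network which gives the larger one.

To compare outputs on the sample, we use the bound
\begin{equation}\label{eq:separate}
\mathbb{P}\Big(\|P_nU\|_2\leq\tfrac12\|U\|_{L^1(\mu)}\Big)\leq\exp\Big(-\frac{n\|U\|_{L^1(\mu)}^2}{8\|U\|^2}\Big).
\end{equation}
It follows from $\|P_nU\|_2\geq\frac1n\sum_i|U(x_i)|$ and Chernoff's method, with $e^{-x}\leq1-x+x^2/2$ for $x\geq0$. The norms for different densities in $\mathcal{P}_s(\Gamma)$ are uniformly equivalent.

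\paragraph{The term $\min(1,\ell/\sqrt n)$.}
Take $\beta=\lambda$. The function $\rho_0|\nabla\psi|^2-\lambda\psi^2$ is negative where $|\psi|$ is largest and nonnegative where $\psi=0$. Subtracting its average therefore leaves a smooth function $g\neq0$. Let $\rho_1=\rho_0+\theta g$ with $\theta=\alpha/\sqrt n$. For a small constant $\alpha>0$, Pinsker's inequality shows that the laws of the sample under $\rho_0$ and $\rho_1$ are within $1/4$ in total variation.

Let $m$ be the spectral measure of $\psi$ for $\cL_{\rho_1}$. It has mass at most one, and
\begin{align*}
\int(\lambda'-\lambda)\,dm(\lambda')&=\int\Big(\tfrac12\rho_1^2|\nabla\psi|^2-\lambda\rho_1\psi^2\Big)dx=\theta\int g^2dx+\mathcal{O}(\theta^2),\\
\int(\lambda'-\lambda)^2dm(\lambda')&=\|(\cL_{\rho_1}-\cL_{\rho_0})\psi\|^2\leq C\theta^2.
\end{align*}
By the Cauchy--Schwarz inequality, $m\{\lambda'\geq\lambda+c\theta\}\geq c$. Also, $1-w_\lambda^\ell(\lambda')$ is comparable to $\min(1,\ell(\lambda'-\lambda)_+)$. The difference $U=\psi-w_\lambda^\ell(\cL_{\rho_1})\psi$ of the two outputs thus satisfies
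\[
\|U\|_{L^1(\rho_1)}\geq\int(1-w_\lambda^\ell)\,dm\geq c\min(1,\ell\theta),\qquad\|U\|\leq C\min(1,\ell\theta).
\]
By \eqref{eq:separate}, under either density, the sampled outputs are at distance at least $c\min(1,\ell\theta)$ with probability $1-o(1)$. Given an estimator, select the density whose sampled output is nearer to it. Like any test, this one errs with probability at least $3/8$ under one of the two densities. When it errs, the estimation error is at least half the distance between the sampled outputs. This gives the first term.

\paragraph{The term $\epsilon^{s+1}=n^{-(s+1)/(2s+d)}$.}
Take $\beta=\lambda+1$. In a coordinate patch where $|\nabla\psi|\geq c$, choose $N\asymp\epsilon^{-d}$ disjoint balls of radius $\epsilon$. On the $p$-th ball, let $g_p$ be a difference of two disjointly supported, rescaled copies of a fixed smooth bump, weighted so that $\int g_p\,dx=0$. Then $|\nabla^kg_p|\leq C\epsilon^{-k}$ for $k\leq s+1$. Since $\nabla\psi$ is nearly constant on each ball, $\|\nabla g_p\cdot\nabla\psi\|^2\geq c\epsilon^{d-2}$.

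The Varshamov--Gilbert bound gives a set $T\subseteq\{0,1\}^N$ with $|T|\geq2^{N/8}$ and pairwise Hamming distances at least $N/8$. Put $\rho_\tau=\rho_0+\alpha\epsilon^s\sum_p\tau_pg_p$ for $\tau\in T$. Fix $\alpha>0$ so small that $\rho_\tau\in\mathcal{P}_s(\Gamma)$ and
\[
\mathrm{KL}(\rho_\tau^{\otimes n}\,\|\,\rho_0^{\otimes n})\leq C\alpha^2n\epsilon^{2s}=C\alpha^2\epsilon^{-d}\leq\tfrac14\log|T|.
\]
By Fano's inequality, every test for $\tau$ errs with probability at least $1/2$ for some $\tau$.

Let $u_\tau=w_\beta^\ell(\cL_{\rho_\tau})\psi$ and $y=(1+\cL_{\rho_\tau})^{-1}(\cL_{\rho_\tau}-\lambda)\psi$. Testing the equation for $y$ against $y$ gives
\[
c\|y\|_{H^1}^2\leq\int\Big(\tfrac12(\rho_\tau^2-\rho_0^2)\nabla\psi\cdot\nabla y-\lambda(\rho_\tau-\rho_0)\psi y\Big)dx\leq C\epsilon^s\|y\|_{H^1}.
\]
Both $W(\lambda')=w_\beta^\ell(\lambda')$ and $W(\lambda')=\lambda'w_\beta^\ell(\lambda')$ satisfy $|W(\lambda')-W(\lambda)|\leq C\min(2,|\lambda'-\lambda|)$, uniformly in $\ell$. Hence \eqref{eq:scalar} gives
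\[
\|u_\tau-\psi\|+\|\cL_{\rho_\tau}u_\tau-\lambda\psi\|\leq C\|y\|\leq C\epsilon^s.
\]
By \eqref{eq:elliptic}, $\|u_\tau\|_{H^2}\leq C$, and interpolation gives $\|u_\tau-\psi\|_{H^1}\leq C\epsilon^{s/2}\leq C\epsilon$.

For $\tau\neq\tau'$, let $U=u_\tau-u_{\tau'}$ and $\zeta=\nabla(\rho_\tau-\rho_{\tau'})\cdot\nabla\psi$. Then $\|\zeta\|\asymp\epsilon^{s-1}$ and $\|\Delta\zeta\|_\infty\leq C\epsilon^{s-3}$. Since $|\nabla\rho_\tau|\leq C\epsilon^{s-1}$, the identity in \eqref{eq:elliptic} gives $\|\Delta U+2\zeta/\rho_0\|\leq C\epsilon^s$. Therefore
\[
C\epsilon^{s-3}\|U\|_{L^1}\geq\Big|\int U\Delta\zeta\,dx\Big|=\Big|\int\zeta\Delta U\,dx\Big|\geq c\epsilon^{2s-2}.
\]
So $\|U\|_{L^1}\geq c\epsilon^{s+1}$, while $\|U\|\leq C\epsilon^s$. By \eqref{eq:separate}, under every $\rho_\tau$, all the sampled outputs are $c\epsilon^{s+1}$-separated except with probability $4^Ne^{-cn\epsilon^2}$. This tends to zero because $N\leq Cn\epsilon^{2s}$ and $s\geq2$. Selecting the nearest sampled output again turns an estimator into a test, and the second term follows. \qed

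\end{document}
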